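# Frequency-sensitive approximation for the minimum partial set multi-cover problem with bounded requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum partial set multi-cover problem (MinPSMC) asks for a cheapest sub-collection of weighted sets that fully covers at least $k$ of $n$ elements, where element $e$ is fully covered when it lies in $r_e$ chosen sets. Suppose that every requirement is at most a constant $r$. Let $f_e$ be the number of sets containing $e$, and let $f=\max_e f_e$ and $B=\max_e\binom{f_e}{r_e}$. Ran, Shi, Tang and Zhang obtained performance ratio $B+\sqrt{nB}$. We give a deterministic polynomial-time algorithm with ratio $O(n^{\varepsilon}(nB)^{\theta_r})$ for any fixed $\varepsilon>0$, where $\theta_r<1/4$ for every $r$. If $f\le n^{\varphi}$ for a constant $\varphi$, however large, the exponent of $n$ in the ratio is also at most $\frac{r-1}{3r-2}-\Omega\big(\frac1{r^2+\varphi}\big)$. For $r=2$ we obtain an explicit exponent $\psi(\varphi)<1/4$. We prove a lower bound against low-degree polynomial tests, which matches $\psi(\varphi)$ for every $\varphi>0$ and leaves a gap for $r\ge3$.

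**Keywords** Partial set multi-cover · Frequency · Minimum $k$-union · Log-density · Approximation algorithm

## 1 Introduction

We study how the approximability of the following problem depends on the frequencies of its elements.

**Definition 1.1** (*MinPSMC*) The input consists of a set $E$ of $n$ elements, a collection $\mathcal S$ of subsets of $E$ with weights $w_S\ge0$, positive integer requirements $r_e$, and an integer $k\le n$. A sub-collection *fully covers* $e$ if at least $r_e$ of its sets contain $e$. The task is to fully cover at least $k$ elements at minimum total weight. This minimum is denoted by $opt$.

The *frequency* $f_e\ge r_e$ is the number of sets containing $e$. We write $f=\max_e f_e$ and $B=\max_e\binom{f_e}{r_e}$. Throughout the paper, $r_e\le r$ for a constant $r\ge2$.

The problem models one-step seed selection in a social network, where a person is influenced once enough neighbors are seeds. In that application $f\le n$. At the low end, unit weights and $f_e=r_e$ give the minimum $k$-union problem, in which an element can be fully covered in only one way.

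### 1.1 Related works

Ran et al. (2020) designed a primal-dual algorithm with ratio $B+\sqrt{nB}$ for constant $r$, and proved almost polynomial hardness under ETH. For the restricted problem with unit weights and $f_e=r_e=2$, they obtained $1+\sqrt2n^{1/4}$ and asked whether $O(n^{1/8+\varepsilon})$ is possible. Shi et al. (2019) gave a bicriteria algorithm. Ran et al. (2021) achieved $O(\sqrt n\log n)$ for arbitrary requirements, which is the best published general ratio known to us.

More is known when $B=1$. For minimum $k$-union, Chlamtáč et al. (2016) obtained $O(\sqrt n)$ in our notation. Chlamtáč et al. (2017) improved this to $O(n^{1/4+\varepsilon})$ and showed that $1/4$ is optimal as $r\to\infty$ under a dense-versus-random conjecture. For graphs on $N$ vertices, Chlamtáč et al. (2012) obtained $O(N^{3-2\sqrt2+\varepsilon})$, which gives $O(n^{0.172})$ for the restricted problem. The last two results build on the log-density method of Bhaskara et al. (2010).

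### 1.2 Our contribution

Define $\theta_2=1/8$ and

$$\theta_r=\Big(1+\sqrt{\tfrac r{r-1}}\Big)^{-2}\ \ (r\ge3),\qquad \gamma_r=\frac{r-1}{3r-2},\qquad 
\psi(\varphi)=\begin{cases}(1+2\varphi)/8,&\varphi\le1/6,\\ \sqrt{\varphi^2+\varphi/2}-\varphi,&\varphi\ge1/6.\end{cases}$$

Thus $\theta_3=0.2020\ldots$, the sequence $\theta_r$ increases to $1/4$, and $1/4\le\gamma_r<1/3$. For fixed $r$, $\varepsilon$ and $\varphi$, our algorithm is deterministic, runs in polynomial time and allows arbitrary weights.

(i) It has ratio $O(n^\varepsilon(nB)^{\theta_r})$ (Theorem 4.7). For small $\varepsilon$ this is asymptotically below the square root of the ratio of Ran et al. (2020). At $B=1$ it is below the $n^{1/4+\varepsilon}$ of Chlamtáč et al. (2017).

(ii) If $f\le n^\varphi$, it has ratio $\widetilde O(n^{(1-\eta)\gamma_r})$ with $\eta=1/(100(r^2+\varphi))$ (Theorem 4.8).

(iii) If $r=2$ and $f\le n^\varphi$, it has ratio $O(n^{\psi(\varphi)+\varepsilon})$ (Theorem 5.2). For seed selection with thresholds at most two, this is $O(n^{0.225})$.

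(iv) Against low-degree tests, $\psi(\varphi)$ is the right exponent for $r=2$ and every $\varphi>0$. In the same model, the saving of order $1/\varphi$ in (ii) has the right order when $\varphi\ge r^2$ (Corollary 3.2). These are bounds for a restricted model, not worst-case hardness results.

The case $r=2$, $B=1$ of (i) answers the question of Ran et al. (2020).

Several ingredients are borrowed. Our expansion and intersection steps are versions of the backbone and hair steps of Bhaskara et al. (2010), and Sect. 5 adapts their use by Chlamtáč et al. (2012). Paying once for all sets of high degree comes from Chlamtáč et al. (2017). Bucketing and subsampling are standard; see Ran et al. (2020) and Chlamtáč (2026).

We add two ideas. One is to group elements by the number of candidate sets containing them, so that an intersection step loses no factor of $f$. The other is a comparison of two expansions, at least one of which must increase a potential function.

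Section 2 reduces the problem to a colored form. Section 3 proves the lower bound. Section 4 presents the algorithm and proves (i) and (ii). Section 5 treats requirement two, and Sect. 6 concludes.

## 2 Preliminaries

Put $\rho=1-1/r$. We write $u\lesssim v$ for $u\le v(\log n)^{O(1)}$, where the constant may depend on $r,\varepsilon,\varphi$. Such inequalities will be chained only a constant number of times. Fully covering the $k$ individually cheapest elements has ratio at most $n$, so we may assume that $n$ is large.

**Definition 2.1** (*Colored instance*) A colored instance consists of a set $E$ of at most $n$ elements, an integer $k\le n$, and families $\mathcal S_1,\dots,\mathcal S_s$ of nonempty sets with weights $1\le x_S\le k$. The sets of $\mathcal S_i$ have *color* $i$, and $1\le s\le r$. Every element lies in at least one and at most $f$ sets of each color, where $f\le n^{O(1)}$.

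A family $\mathcal F$ *serves* $e$ if it has a set of each color containing $e$. A pair $(A,\mathcal F)$ is *good* if $A\ne\emptyset$, $\mathcal F$ serves all of $A$, and
$$x(\mathcal F)\le4r\Lambda\min\{|A|,k\}.$$
Here $\Lambda=O(\log^{r+1}n)$ is fixed in Lemma 4.1.

**Definition 2.2** (*Witness*) A $g$-witness is a set $K\subseteq E$ with $|K|\ge k/(r(4r)^r)$, together with a choice, for each $e\in K$, of one set of each color containing $e$. We say that $e$ *uses* these sets. The used sets must have total weight at most $t=k/g$.

We write $[W]=|W\cap K|$ for a set $W$ of elements, and $[\mathcal U]$ for the weight of the used sets in a family $\mathcal U$. Note that $t\ge1$.

**Lemma 2.3** *Consider a MinPSMC instance with parameters $f\le n^{O(1)}$ and $B$, and let $1\le g\le n$. Suppose that a good pair can be found in polynomial time in every colored instance that has $s$ colors, frequency at most $\min\{f,rB^{1/s}\}$ and a $g$-witness. Then a solution of weight $\widetilde O(g)\,opt$ can be found in polynomial time.*

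*Proof* The case $opt=0$ is trivial. By trying the numbers $2^iw_S$ with $1\le2^i\le2n|\mathcal S|$, we may assume that we know $P\in[g\cdot opt,2g\cdot opt]$.

Work in iterations. Delete the elements already fully covered, leave the other requirements unchanged, and let $k$ be the number of elements still needed. Put $x_S=w_Sk/P$ and discard, for this iteration, the sets with $x_S>k$. The optimal solution has $x$-weight at most $k/g$ and fully covers at least $k$ remaining elements. At least $k/r$ of them have a common requirement $j$. Fix $j$ optimal sets for each of these, and keep only elements of requirement $j$. Their frequencies are at most $jB^{1/j}$, since $\binom{f_e}j\ge(f_e/j)^j$.

Next use color coding (Alon et al. 1995). Identify the sets with distinct points of a prime field of size at least $\max\{|\mathcal S|,r\}$. Color them by the values modulo $j$ of a random polynomial of degree less than $r$. Any $j$ sets get distinct colors with probability at least $(2r)^{-r}$. Discard the elements that miss a color.

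Call a color *cheap* for $e$ if $e$ lies in a set of that color with $x_S<1$, and group the elements by their cheap colors. For some polynomial, some group contains at least $k/(r(4r)^r)$ elements whose fixed sets have distinct colors. This group, with its non-cheap colors, is a colored instance with a $g$-witness. We try all $j$, polynomials and groups, and obtain a good pair $(A,\mathcal F)$. If all colors of the group are cheap, we take one element and $\mathcal F=\emptyset$.

Truncate $A$ to at most $k$ elements and add cheap sets, of total $x$-weight at most $r|A|$. This fully covers $A$ at weight $\widetilde O(P)|A|/k$. The ratios $|A|/k$ sum to at most $1+\ln n$ over all iterations. □

**Lemma 2.4** *Every $K'\subseteq K$ has a subset of size at least $|K'|/2$, called its core, such that each set $S$ used by the core is used by at least $x_S|K'|/(2t)$ of its elements.*

*Proof* While some set violates the condition, delete the elements using it. At most $t\cdot|K'|/(2t)$ elements are deleted. □

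A *scale* is a power of two in $[1/(2n),n]$. For $\mathcal U\subseteq\mathcal S_i$, $W\subseteq E$ and a scale $b$, let
$$\mathcal U(W,b)=\{S\in\mathcal U:|S\cap W|\ge bx_S\}.$$

**Lemma 2.5** *Suppose that each element of $W$ lies in at most $\mu$ sets of $\mathcal U\subseteq\mathcal S_i$.*

*(a) For every scale $b$, $x(\mathcal U(W,b))\le\mu|W|/b$.*

*(b) Let $\emptyset\ne K'\subseteq K\cap W$ consist of elements that use sets of $\mathcal U$. For some scale $b$, the sets $S\in\mathcal U$ used by between $bx_S$ and $2bx_S$ elements of $K'$ have total weight $\gtrsim|K'|/b$. All of them belong to $\mathcal U(W,b)$.*

*Proof* Part (a) follows by counting incidences. For (b), one of the $O(\log n)$ scales accounts for $\gtrsim|K'|$ elements. □

**Lemma 2.6** (*Intersection step*) *In the setting of Lemma 2.5(b), let $j\ne i$ be a color with $|S\cap W|\le Dx_S$ for all $S\in\mathcal S_j$. Suppose that any $S\in\mathcal S_j$ and $S'\in\mathcal S_i$ are used together by $\lesssim x_Sx_{S'}$ elements of $K$. Then there are $S\in\mathcal S_j$, a scale $b$ and $X\gtrsim1$ such that $\mathcal U'=\mathcal U(S\cap W,b)$ satisfies*
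$$x(\mathcal U')\le X\mu D,\qquad[\mathcal U']\gtrsim X|K'|/t.$$

*Proof* By averaging, some $S\in\mathcal S_j$ is used by at least $x_S|K'|/t$ elements of $K'$. Apply Lemma 2.5 to these elements and $S\cap W$, and put $X=x_S/b$. Some $S'$ is used by at least $bx_{S'}$ of them, so $b\lesssim x_S$. □

## 3 Lower bound for MinPSMC

Call two distributions $\mathbb P_0,\mathbb P_1$ on instances *degree-$d$ indistinguishable* if every polynomial $p$ of degree at most $d$ in the incidence bits satisfies
$$|\mathbb E_1p-\mathbb E_0p|\le o(1)\sqrt{\operatorname{Var}_0p}.$$
This is a standard form of evidence for hardness (Kunisky et al. 2019). The conditioning in the following proof is modeled on Dhawan et al. (2023). Notation introduced in the proof is local to it.

**Theorem 3.1** *Let $\varphi,\varepsilon>0$ and $1/2\le\kappa<\min\{1,1/2+\varphi\}$. Put*
$$\alpha=\rho(1-\kappa),\qquad\omega=\frac{\kappa(\alpha+\varphi)}{1+2\varphi},$$
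*and assume $\omega\le\alpha$. There are two degree-$n^{\Omega(1)}$ indistinguishable distributions on unit-weight instances with $r_e\equiv r$ and the same $k$, and a number $u$, with the following properties. With probability $1-o(1)$, $f\le n^\varphi$ under both, $opt>u$ under $\mathbb P_0$, and $opt\le u/n^{\omega-\varepsilon}$ under $\mathbb P_1$.*

*Proof* Choose $0<\xi<\varepsilon/2$ so small that $\lambda=(\kappa+\xi)/(1+2\varphi)$ satisfies $\lambda\le1/2$ and $\xi\le2\lambda\varphi$. Put
$$C=n^\alpha,\quad Q=n^{1-\alpha},\quad m=\tfrac12n^{1+\varphi-\alpha},\quad t=n^{\lambda(1+\varphi-\alpha)},\quad h=n^{\kappa-\alpha},$$
and let $k=n^\kappa/\log n$ and $u=n^{\kappa-\xi}$. We suppress rounding, which the slack in the estimates absorbs. Note that $h\le n^{\kappa-\omega}\le t\le n^{\kappa-\omega+\xi}$ and $h=o(Q)$.

An instance is an $m\times C$ array of symbols from $\mathbb Z_Q$. The elements are the pairs (column, symbol), and each row is the set of its $C$ pairs. Under $\mathbb P_0$ the array is uniform.

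For the planted distribution, make each row *special* independently with probability $t/m$. Each entry of a special row independently receives at most one label from $\{1,\dots,h\}$, each label having probability $1/t$. Each pair (column, label) draws a uniform symbol, which is shared by all its entries. Unlabeled entries are independent and uniform.

In both distributions, with high probability every element arises from $(\frac12+o(1))n^\varphi$ unlabeled entries and $O(\log^2n)$ labeled ones. This gives the frequency bound.

**Claim 1** With high probability, $opt>u$ under $\mathbb P_0$ and $opt\le2t$ in the planted distribution.

Under $\mathbb P_0$, any given $u$ rows fully cover any given $k$ elements with probability at most $(u/Q)^{rk}$. A union bound gives
$$m^u\binom nk(u/Q)^{rk}\le m^u\big(en^{-r\xi}\log n\big)^k=o(1).$$

In the planted distribution there are between $t/2$ and $2t$ special rows with high probability. Given these rows, the columns are independent. In one column, a label is received by at least $r$ rows and has a symbol different from all other labels with probability $\Omega(1)$. By Chebyshev's inequality over the columns, the special rows fully cover $\Omega(Ch)\ge k$ elements. Claim 1 follows, and $2t\le u/n^{\omega-\varepsilon}$.

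A *pattern* is a set of $c$ entries partitioned into $b$ classes, each of size at least two and contained in one column. Suppose it meets $a$ rows and $b'\le b$ columns. It *occurs* if the entries of each class carry a common label, which has probability at most
$$q=(t/m)^ah^bt^{-c}.$$
Up to row and column permutations there are at most $c^{3c}$ types of patterns with $c$ entries. Each type has at most $M=m^aC^{b'}$ copies. Put $M_1=Mq$ and $M_0=MQ^{b-c}$.

Apart from a factor $O(1)^c$, the exponent of $n$ in $M_1/M_0^\lambda$ is
$$-\lambda\varphi c+(\kappa-\lambda)b-(1-\lambda)\alpha(b-b')\le-\xi c/2,$$
because $\kappa-\lambda=2\lambda\varphi-\xi\ge0$ and $b\le c/2$. Hence $M_1\le M_0^\lambda n^{-\xi c/3}$.

Call the pattern *rare* if $M_1<n^{-\xi c/3}$. Since $\lambda\le1/2$, every pattern that is not rare satisfies
$$M_0\ge(M_1n^{\xi c/3})^{1/\lambda}\ge M_1^2n^{2\xi c/3}.\tag{1}$$
Let $d=n^{\xi/20}$. The probability that a rare pattern with at most $d$ entries occurs is at most $\sum_{c\ge2}(d^3n^{-\xi/3})^c=o(1)$. Let $\mathbb P_1$ be the planted distribution conditioned on no such occurrence.

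**Claim 2** $\mathbb P_0$ and $\mathbb P_1$ are degree-$d$ indistinguishable.

Let $\chi_z$, $z\in\mathbb Z_Q^{m\times C}$, be the Fourier characters, and let $z$ have $1\le c\le d$ nonzero entries. Given the labels, the mean of $\chi_z$ is $1$ if these entries are all labeled and $z$ sums to zero on each (column, label) class. Otherwise it is $0$. In the first case the classes form a pattern that occurs.

Thus $0\le\mathbb E_1\chi_z\le2\sum q$. The sum is over the at most $c^c$ non-rare patterns on the support of $z$ whose classes have sum zero. A given pattern arises from at most $Q^{c-b}$ vectors $z$, and $Mq^2Q^{c-b}=M_1^2/M_0$. By the Cauchy–Schwarz inequality and (1),
$$\sum_z(\mathbb E_1\chi_z)^2\le4\sum_{c=2}^dc^{4c}n^{-2\xi c/3}=o(1).$$
A polynomial of degree at most $d$ is a constant plus a combination of these characters, which are orthonormal under $\mathbb P_0$. A second application of Cauchy–Schwarz proves the claim. □

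**Corollary 3.2** *In Theorem 3.1, the gap exponent $\omega$ can be replaced by*

*(a) $\psi(\varphi)$, for $r=2$ and every $\varphi>0$;*

*(b) $\gamma_r-\frac1{8(1+2\varphi)}$, for every $r$ and $\varphi\ge1/6$;*

*(c) $\frac14-\frac1{4r}$, for every $r$ and $\varphi>0$.*

*Proof* For $r=2$, the condition $\omega\le\alpha$ reads $(1-\kappa)^2+4\varphi(1-\kappa)\ge2\varphi$. If $\varphi\le1/6$, it holds for all $\kappa<1/2+\varphi$, and $\omega\to(1+2\varphi)/8$ as $\kappa\to1/2+\varphi$. If $\varphi>1/6$, it holds with equality at $\kappa=1-2\psi(\varphi)$.

For (b), take $\kappa=2\gamma_r$. Then $\alpha=\gamma_r$ and $\omega=\gamma_r-\gamma_r(1-2\gamma_r)/(1+2\varphi)$. For (c), take $\kappa=1/2$. Then $\rho/4\le\omega\le1/4\le\alpha$. □

## 4 Search algorithm

By Lemma 2.3, it remains to find a good pair in a colored instance that has a $g$-witness.

### 4.1 Blocks

**Lemma 4.1** *Any $W\subseteq E$ can be partitioned in polynomial time into at most $\Lambda=O(\log^{r+1}n)$ blocks. Each block $Y$ comes with numbers $D_i\in[1/n,2n]$ and covers $\mathcal F_i\subseteq\mathcal S_i$ of $Y$, for $1\le i\le s$, such that*
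$$|S\cap Y|\le D_ix_S\quad(S\in\mathcal S_i),\qquad x(\mathcal F_i)\le\Lambda|Y|/D_i.\tag{2}$$

*Proof* For each color $i$, cover $W$ greedily, always maximizing the number of newly covered elements per unit weight. Give each element the value of this ratio at the time it is covered, rounded up to a power of two.

When the ratio first becomes at most $D$, each $S\in\mathcal S_i$ has at most $Dx_S$ uncovered elements, and all elements of value $D$ are still uncovered. The sets that then cover them weigh at most $2|W|/D$.

There are $M=O(\log^rn)$ vectors of values. Let $Y$ be the largest class of elements with a common vector. Then $|W|\le M|Y|$, which gives (2). Remove $Y$ and repeat. At most $M\ln n+1$ blocks are produced. □

We call the $D_i$ the *degrees* of $Y$, and put $\ell=\ell(Y)=\max\{1,|Y|/k\}$.

**Lemma 4.2** *If a block satisfies $\prod_i\max\{1,\ell/D_i\}\le\ell$, then a good pair can be found in polynomial time.*

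*Proof* If $|Y|\le k$, all degrees are at least one and $(Y,\bigcup_i\mathcal F_i)$ is good. Otherwise put $m_i=\max\{1,\ell/D_i\}$, so that $x(\mathcal F_i)\le\Lambda km_i$. Distribute $\mathcal F_i$ among $\lfloor m_i\rfloor$ groups, always adding to the lightest group. Each group weighs at most $(2\Lambda+1)k$. There are at most $\ell$ ways to select one group of each color, and each element of $Y$ is served by some selection. So one selection serves at least $k$ elements. □

### 4.2 The algorithm

The algorithm keeps a list of element sets $W$ and single-color families $\mathcal U$. A *round* adds the following objects for all listed $W$ and $\mathcal U$:

- the blocks of $W$, its singletons, and the parts of a fixed partition of $W$ into $\lceil|W|/k\rceil$ parts of size at most $k$;
- the sets $W\cap S$, for all sets $S$;
- the families $\mathcal U(W,b)$, for all scales $b$;
- the set $W\cap\bigcup\mathcal U$ and, for each power of two $\mu\le f$, the *$\mu$-layer* of $\mathcal U$ in $W$. This consists of the elements of $W$ lying in at least $\mu$ and fewer than $2\mu$ sets of $\mathcal U$.

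Let $d$ be a sufficiently large constant depending on $r,\varepsilon,\varphi$. Let $\mathcal L(Z)$ be the list obtained from $Z,\mathcal S_1,\dots,\mathcal S_s$ in $d$ rounds.

**Algorithm 1** Peel$(Y)$, for a block with $|Y|>k$

1. Let $J=\{i:D_i(Y)<|Y|/k\}$ and $Z\leftarrow Y$.
2. While some $W\in\mathcal L(Z)$ with $|W|\le k$ has a block $A$ with $D_i(A)\ge1$ for all $i\in J$:
   - set $Z\leftarrow Z\setminus A$;
   - if $|Y\setminus Z|\ge k$, output a good pair on $Y\setminus Z$ and halt.
3. Return $Z$ and $Y\setminus Z$.

The pair in step 2 is formed as follows. For $i\in J$, take the covers of the removed blocks, which weigh at most $\Lambda|Y\setminus Z|\le2\Lambda k$. For $i\notin J$, take the cover of $Y$, which weighs at most $\Lambda k$.

**Algorithm 2** Search

1. Start with the list $E,\mathcal S_1,\dots,\mathcal S_s$.
2. Repeat $d$ times:
   - if a block of a listed set meets the condition of Lemma 4.2, output its good pair and halt;
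   - apply Peel to each such block of size greater than $k$, and list the two returned sets;
   - perform one round.

Each repetition enlarges the list only polynomially, and Peel makes at most $n$ removals. So the running time is polynomial.

### 4.3 Performance analysis

Assume from now on that a $g$-witness exists with $g\ge n^\varepsilon$, and that the algorithm finds no good pair. We derive a contradiction when $g$ is large enough. Each argument uses a number of operations bounded independently of $d$, so all sets it constructs are listed and tested.

**Lemma 4.3** *Let $Y$ be a block of a listed set $W$. Then*
$$\prod_i\max\{1,\ell/D_i\}>\ell,\qquad\min_iD_i<\ell^\rho,\tag{3}$$
$$[W]\le\Lambda t\max\{1,|W|/k\}^\rho.\tag{4}$$
*Moreover, if $Y\subseteq S\in\mathcal S_i$ and $D_i<\ell$, then $|Y|<x_S$.*

*Proof* The first inequality is the failure of Lemma 4.2. One of its factors exceeds $\ell^{1/r}$, which gives the second. Summing (2) over the used sets of color $i$ gives $[Y]\le D_it$, and (4) follows. Finally, $|Y|\le D_ix_S<\ell x_S\le\max\{x_S,|Y|\}$. □

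If $s=1$, then (3) gives $D_1<1$ for every block of $E$. Hence $|K|\le\Lambda t$, a contradiction. So $s\ge2$.

Let $Y_0$ be the block of $E$ containing most elements of $K$, and replace $K$ by the core of $K\cap Y_0$. Then
$$|K|\gtrsim k,\quad\text{and each used set $S$ is used by $\gtrsim gx_S$ elements.}\tag{5}$$
All element sets below are subsets of $Y_0$. Order the colors so that the degrees of $Y_0$ are $\Delta_1\le\dots\le\Delta_s$. We have $\Delta_1\gtrsim g$ by (5), and $|Y_0|>k$ by (4). Put
$$\kappa=\log_nk,\qquad L=\log_n(|Y_0|/k),\qquad\sigma_i=\min\{L,\log_n\Delta_i\}.$$
From $|Y_0|\le n$ and (3),
$$\kappa+L\le1,\qquad\sum_i(L-\sigma_i)>L.\tag{6}$$

We first treat low frequencies. For a parameter $\lambda\in[0,1]$, define
$$\Phi(W)=\frac{[W]}t\Big(\frac k{|W|}\Big)^\lambda=\frac g{k^{1-\lambda}}\cdot\frac{[W]}{|W|^\lambda}.$$
Call $W$ *rich* if $[W]\gtrsim n^\varepsilon t$. By (4), a rich listed set has more than $k$ elements.

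For a rich block $Y$, let $Z$ be the set left by Peel, and let $K_Z$ be the core of $K\cap Z$. Since $|Y\setminus Z|<k$, (4) gives $[Z]\ge[Y]/2$. Thus $|K_Z|\ge[Y]/4$, and each set $S$ used by $K_Z$ is used by at least $x_S[Y]/(4t)$ of its elements. Put
$$D=\min\{|Y|/k,\ \max_iD_i(Y)\},\qquad G(Y)=\frac{[Y]}{t(fD)^\lambda}\ge\frac{\Phi(Y)}{f^\lambda}.$$

**Lemma 4.4** *Let $Y$ be a rich block with $G(Y)\gtrsim1$.*

*(a) Some listed $W'$ has $|W'|>k$ and $\Phi(W')\gtrsim G(Y)\,g/k^{1-\lambda}$.*

*(b) Suppose a set $S$ has $|S\cap Z|\le2ax_S$ and $|S\cap K_Z|\ge bx_S$, where $a\le k$ and $b>0$. Then some listed $W'$ has $|W'|>k$ and*
$$\Phi(W')\gtrsim G(Y)\,\frac g{k^{1-\lambda}}\cdot\frac b{a^\lambda}.$$

*Proof* Write $p(W)=|W\cap K_Z|/|W|^\lambda$. We first choose a starting set of size at most $k$. For (a), take a singleton of $K_Z$, which has $p=1$. For (b), take $S\cap Z$ if it has at most $k$ elements. Otherwise it has at most $4ax_S/k$ parts, and we take a part containing at least $bk/(4a)$ elements of $K_Z$. Since $x_S\ge1$ and $a\le k$, in both cases $p\ge b/(4a^\lambda)$.

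Let $W$ be the current set, with $|W|\le k$, and let $A$ be its block containing most elements of $K_Z$. Because Peel stopped, $D_i(A)<1$ for some $i\in J$. Apply Lemma 2.5 to $A$, $\mathcal S_i$ and $A\cap K_Z$. The resulting scale $c$ satisfies $c\le D_i(A)<1$. Put $W^+=Z\cap\bigcup\mathcal S_i(A,c)$. Since $D_i(Y)\le D$, the core property gives
$$|W^+|\le\frac{fD|W|}c,\qquad|W^+\cap K_Z|\gtrsim\frac{[Y]}t\cdot\frac{|W\cap K_Z|}c.$$
Hence $p(W^+)\gtrsim G(Y)p(W)$, and the number of elements of $K_Z$ grows by a factor $\gtrsim n^\varepsilon$. After at least one and at most $\lceil2/\varepsilon\rceil$ steps, the set has more than $k$ elements. Take it as $W'$. □

**Lemma 4.5** *Let $s\ge3$ and $\theta=\theta_s$.*

*(a) There is $\lambda\in[0,3/5]$ with $\lambda\sigma_s\le\theta$ and $k^{1-\lambda}\Delta_1^\lambda\le n^{2\theta}$.*

*(b) If $\Delta_1>k$, there is $\lambda\in[0,1/2]$ with $k^{1-\lambda}=\Delta_1^\lambda\le n^\theta$.*

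*Proof* Put $q=1/(s-1)$ and $h=\sqrt{1+q}$. Then $\theta=(1+h)^{-2}>1/5$, and
$$1-2\sqrt\theta=q\theta,\qquad1-2h\sqrt\theta=-q\theta.$$
By (6), $L>\sigma_1+q\sigma_s$. Thus $\Delta_1=n^{\sigma_1}$ and $\kappa+\sigma_1+q\sigma_s\le1$. Also $\kappa+\sigma_s\le1$.

For (a), take $\lambda=\min\{3/5,\theta/\sigma_s\}$ and let $T=(1-\lambda)\kappa+\lambda\sigma_1$. If $\lambda\le1/2$, then $\lambda\sigma_s=\theta$, and the AM–GM inequality gives
$$T\le(1-2\lambda)(1-\sigma_s)+\lambda(1-q\sigma_s)=1-\lambda-\sigma_s+(2-q)\theta\le2\theta.$$
If $\lambda>1/2$, then
$$T\le(1-\lambda)(1-q\sigma_s)+(2\lambda-1)\sigma_s=1-\lambda-h^2\sigma_s+(2+q)\lambda\sigma_s.$$
At $\sigma_s=\theta/\lambda$, the last expression is at most $1-2h\sqrt\theta+(2+q)\theta=2\theta$. The remaining case is $\lambda=3/5$ with $\sigma_s<\theta/\lambda$. It follows because the expression is affine in $\sigma_s$ and equals $2/5<2\theta$ at zero.

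For (b), take $\lambda=\kappa/(\kappa+\sigma_1)$. Since $\kappa+h^2\sigma_1\le1$, the Cauchy–Schwarz inequality gives $1/\kappa+1/\sigma_1\ge(1+h)^2$. So $(1-\lambda)\kappa=\lambda\sigma_1\le\theta$. □

**Lemma 4.6** *If $s\ge3$ and $g\ge f^{3/5}n^{\theta_s+\varepsilon}$, then Algorithm 2 finds a good pair.*

*Proof* Take $\lambda$ from Lemma 4.5(a) if $\Delta_1\le k$, and from Lemma 4.5(b) otherwise. In both cases
$$H:=\frac{g^2}{k^{1-\lambda}\Delta_1^\lambda}\ge f^{2\lambda}n^{2\varepsilon}.\tag{7}$$
Call a listed set $W$ *promising* if $|W|>k$ and $\Phi(W)\gtrsim f^\lambda n^\varepsilon$.

**Claim 1** There is a promising set.

Suppose $\Delta_1\le k$. The block $Y_0$ is rich, and $G(Y_0)\gtrsim g/(fn^{\sigma_s})^\lambda\ge1$. Apply Lemma 4.4(b) to any set of color 1 used by $K_Z$, with $a=\Delta_1$ and $b\gtrsim g$. It gives $\Phi(W')\gtrsim H$.

Suppose $\Delta_1>k$. Take $W=S\cap Y_0$ for a used set $S$ of color 1. By (2) and (5), $\Phi(W)\gtrsim H$. Also $[W]/t\gtrsim g^2/k\ge H$, so $W$ is rich and $|W|>k$.

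**Claim 2** If $W$ is promising, then some promising set has potential $\gtrsim n^\varepsilon\Phi(W)$.

Let $Y$ be the block of $W$ containing most elements of $K$. It is rich, $\Phi(Y)\gtrsim\Phi(W)$, and $G(Y)\gtrsim1$. If $\Delta_1>k$, the claim follows from Lemma 4.4(a), because $g/(f^\lambda k^{1-\lambda})\ge n^\varepsilon$.

Let $\Delta_1\le k$. Classify the sets $S$ of color 1 used by $K_Z$ according to two scales $a$ and $b$. Here $|S\cap Z|\in[ax_S,2ax_S)$, and the number of elements of $K_Z$ using $S$ lies in $[bx_S,2bx_S)$. Some class is used by $\gtrsim[Y]$ elements of $K_Z$, and therefore has weight $\gtrsim[Y]/b$. Since $a\le\Delta_1\le k$, Lemma 4.4(b) gives a set $W'$ with $|W'|>k$ and
$$\Phi(W')\gtrsim\Phi(Y)\,\frac g{f^\lambda k^{1-\lambda}}\cdot\frac b{a^\lambda}.$$

Now expand the same class inside $Y_0$ instead of $Z$, putting $W''=Y_0\cap\bigcup\mathcal S_1(Z,a)$. It contains $\gtrsim[Y]$ elements of $K$, so it is rich and $|W''|>k$. By Lemma 2.5(a), $|W''|\le\Delta_1f|Y|/a$. By (5), $[W'']\gtrsim g[Y]/b$. Hence
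$$\Phi(W'')\gtrsim\Phi(Y)\,\frac g{(f\Delta_1)^\lambda}\cdot\frac{a^\lambda}b.$$
The scales cancel in the product, and (7) gives $\Phi(W')\Phi(W'')\gtrsim n^{2\varepsilon}\Phi(Y)^2$. One of the two sets proves Claim 2.

A set with more than $k$ elements has $\Phi\le n$. Applying Claim 2 a total of $\lceil2/\varepsilon\rceil$ times gives a contradiction. □

**Theorem 4.7** *For fixed $r\ge2$ and $\varepsilon>0$, MinPSMC with requirements at most $r$ has a deterministic polynomial-time algorithm with ratio $O(n^\varepsilon(nB)^{\theta_r})$.*

*Proof* Take $g=rn^\varepsilon(nB)^{\theta_r}$. We may assume $g\le n$, so $B$ and $f$ are polynomial in $n$. In Lemma 2.3, an instance with $s$ colors has frequency at most $rB^{1/s}$. The case $s=1$ was settled after Lemma 4.3. The case $s=2$ is Lemma 5.1 below. For $s\ge3$, Lemma 4.6 applies because $3/(5s)\le1/5<\theta_s\le\theta_r$. □

We turn to high frequencies, where the proof uses only intersections.

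**Theorem 4.8** *Fix $r\ge2$ and $\varphi>0$, and put $\eta=1/(100(r^2+\varphi))$. MinPSMC with requirements at most $r$ and $f\le n^\varphi$ has a deterministic polynomial-time algorithm with ratio $\widetilde O(n^{(1-\eta)\gamma_r})$.*

*Proof* Let $\gamma=(1-\eta)\gamma_r$ and $g=n^\gamma$. Then $\gamma>0.24$ and
$$1=2\gamma+\gamma/\rho+\eta.\tag{8}$$

**Claim 1** We have $2\gamma-o(1)\le\kappa\le2\gamma+\eta+o(1)$, and $\Delta_i\le n^{\gamma+r\eta}\le k$ for all $i$.

Given a block $Y$, choose a color with $D_i<\ell^\rho$ and a set $S$ of that color used by at least $x_S[Y]/t$ elements of $K\cap Y$. Pass to $S\cap Y$, and continue with its block containing most elements of $K$. Starting from $Y_0$, this produces sets $W_1,\dots,W_4$. If $X_q\ge1$ is the product of the weights of the first $q$ chosen sets, induction gives
$$[W_q]\gtrsim X_qk/t^q,\qquad|W_q|\le X_q\max\{1,n^{\rho L}/k^{q-1}\}.$$
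Applying (4) to $Y_0$ and to these sets yields
$$(q+1)\gamma\le\max\{q\kappa,\rho L\}+o(1)\qquad(0\le q\le4).$$

We omit $o(1)$ terms in the rest of this claim. As $5\gamma>1.2$, the case $q=4$ gives $\kappa\ge5\gamma/4$. By (6) and (8), $\rho L\le7\gamma/4+\eta<2\gamma$. The case $q=1$ now gives $\kappa\ge2\gamma$, and hence $L\le\gamma/\rho+\eta$. The case $q=0$ gives $L\ge\gamma/\rho$, and hence $\kappa\le2\gamma+\eta$.

Every $\sigma_j$ is at least $\gamma$, so (6) implies
$$\sigma_i<\sum_{j\ne i}(L-\sigma_j)\le(r-1)(L-\gamma)\le\gamma+(r-1)\eta.$$
Since $\gamma+r\eta<\gamma/\rho\le L$, we have $\Delta_i=n^{\sigma_i}$. Claim 1 follows.

**Claim 2** We can shrink $K$, preserving (5), so that for some color $j\ne1$, any $S\in\mathcal S_1$ and $S'\in\mathcal S_j$ are used together by at most $\Lambda x_Sx_{S'}$ elements.

For a used set $S\in\mathcal S_1$, each block of $S\cap Y_0$ has $\ell\le x_S$, because $\Delta_1\le k$. Tag the block with a color $j$ for which $D_j<\ell$, and give this tag to its elements that use $S$. By Lemma 4.3, at most $\Lambda t$ elements get tag 1 in total. So $\gtrsim k$ elements share a tag $j\ne1$. Replace $K$ by their core. Each block of $S\cap Y_0$ with tag $j$ meets $S'$ in at most $x_Sx_{S'}$ elements, which proves Claim 2.

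For $\mathcal U\subseteq\mathcal S_1$, put $R(\mathcal U)=x(\mathcal U)/[\mathcal U]\ge1$.

**Claim 3** If $\mathcal U\subseteq\mathcal S_1$ is listed and $[\mathcal U]\ge n^{1/8}$, then some listed $\mathcal U'\subseteq\mathcal U$ has
$$[\mathcal U']\ge n^{-\eta-o(1)}[\mathcal U],\qquad R(\mathcal U')\le n^{-1/10}R(\mathcal U).$$

By (5), some $\mu$-layer $W$ of $\mathcal U$ in $Y_0$ contains a set $K'$ of $\gtrsim g[\mathcal U]$ elements using sets of $\mathcal U$. By Claim 1, $t/g\le n^{\eta+o(1)}$. Thus $|K'|>\Lambda t$, and (4) gives $|W|\gtrsim g^2[\mathcal U]$. Counting incidences gives $\mu|W|\le\Delta_1x(\mathcal U)$.

Apply Lemma 2.6 with multiplicity $2\mu$ and $D=\Delta_j$. It yields $[\mathcal U']\gtrsim(g/t)[\mathcal U]$ and
$$R(\mathcal U')\lesssim\frac{\mu\Delta_jt}{g[\mathcal U]}\lesssim R(\mathcal U)\,\frac{\Delta_1\Delta_j}{g^2[\mathcal U]}\cdot\frac tg\le R(\mathcal U)\,n^{(2r+1)\eta-1/8+o(1)}.$$
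Since $(2r+1)\eta\le1/80$, Claim 3 follows.

Start from $\mathcal S_1$. It satisfies $[\mathcal S_1]\ge|K|/\Delta_1\ge n^{\gamma-r\eta-o(1)}$ and $R(\mathcal S_1)\le knf\le n^{2+\varphi}$. Let $q=\lceil10\varphi\rceil+21$. As $(q+r)\eta\le1/10$, the quantity $[\mathcal U]$ stays above $n^{1/8}$ through $q$ applications of Claim 3. They end with $R<1$, a contradiction. Lemma 2.3 completes the proof. □

## 5 Improvement for requirement two

With two colors, (3) takes a sharper form. If both degrees of a block are at least one, then neither factor exceeds $\ell$, so both must exceed one. Hence
$$D_1,D_2\ge1\quad\Longrightarrow\quad D_1D_2<|Y|/k.\tag{9}$$

**Lemma 5.1** *Let $s=2$, $N=nf^2$ and $k=N^\lambda$. Algorithm 2 finds a good pair if*
$$g\ge n^\varepsilon\min\big\{\sqrt{n/k},\ N^{\lambda(1-\lambda)/2}\big\}.$$
*In particular, $g\ge n^\varepsilon(nf^2)^{1/8}$ suffices.*

*Proof* Keep the assumptions and notation from the beginning of Sect. 4.3. By (9), $g^2\lesssim\Delta_1\Delta_2<n/k$. So the minimum is not attained by its first term, and
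$$g^2\ge n^{2\varepsilon}k^{1-\lambda}=n^{2\varepsilon}(N/k)^\lambda.\tag{10}$$
For sets $S,S'$ of different colors, Lemma 4.3 applied to the blocks of $S\cap S'$ gives $|S\cap S'|\le\Lambda x_Sx_{S'}$. Thus Lemma 2.6 is available.

For $\mathcal U\subseteq\mathcal S_i$ with $[\mathcal U]>0$, define
$$\Psi(\mathcal U)=\frac{[\mathcal U]}{\big(x(\mathcal U)\sqrt{\Delta_i}\big)^\lambda}.$$
We have $\Psi(\mathcal S_1)\ge n^{-O(1)}$, and $\Psi\le n$ always. It suffices to find, from each such $\mathcal U$, a family $\mathcal U'$ with $\Psi(\mathcal U')\gtrsim n^\varepsilon\Psi(\mathcal U)$.

Let $j$ be the other color. By (5), some block $Y$ of some $\mu$-layer of $\mathcal U$ in $Y_0$ contains a set $K'$ of $\gtrsim g[\mathcal U]$ elements using sets of $\mathcal U$. Since $|K'|\le D_i[\mathcal U]$, we have $D_i\ge1$. Counting incidences gives
$$\mu|Y|\le\min\{D_i,\Delta_i\}\,x(\mathcal U).\tag{11}$$

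*Case 1: $D_j\ge1$.* By (9) and (11), $\mu D_j\le x(\mathcal U)/k$. Lemma 2.6 gives $\mathcal U'\subseteq\mathcal U$ and $X\gtrsim1$ with
$$x(\mathcal U')\le2Xx(\mathcal U)/k,\qquad[\mathcal U']\gtrsim Xg^2[\mathcal U]/k.$$
By (10), $\Psi(\mathcal U')/\Psi(\mathcal U)\gtrsim g^2/k^{1-\lambda}\ge n^{2\varepsilon}$.

*Case 2: $D_j<1$.* Apply Lemma 2.5 to $Y$, $\mathcal S_j$ and $K'$. The resulting scale satisfies $b\le D_j<1$. By (11), the family $\mathcal U'=\mathcal S_j(Y,b)$ has
$$x(\mathcal U')\le f\Delta_ix(\mathcal U)/b,\qquad[\mathcal U']\gtrsim g[\mathcal U]/b.$$
By (10),
$$\frac{\Psi(\mathcal U')}{\Psi(\mathcal U)}\gtrsim\frac g{(f\sqrt{\Delta_1\Delta_2})^\lambda}\ge\frac g{(N/k)^{\lambda/2}}\ge n^\varepsilon.\qquad\square$$

**Theorem 5.2** *For fixed $\varphi,\varepsilon>0$, MinPSMC with requirements at most two and $f\le n^\varphi$ has a deterministic polynomial-time algorithm with ratio $O(n^{\psi(\varphi)+\varepsilon})$.*

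*Proof* Use $n^\varphi$ as the frequency bound in Lemma 5.1. For $k=n^\kappa$, the minimum there has exponent
$$\min\Big\{\frac{1-\kappa}2,\ \frac{\kappa(1+2\varphi-\kappa)}{2(1+2\varphi)}\Big\}.$$
The second term increases up to $\kappa=1/2+\varphi$, where it attains its maximum $(1+2\varphi)/8$. This settles $\varphi\le1/6$.

For $\varphi\ge1/6$, both terms equal $\psi(\varphi)$ at $\kappa=1-2\psi(\varphi)\le1/2+\varphi$. To the left of this point the second term is at most $\psi(\varphi)$, and to the right the first term is. Apply Lemmas 5.1 and 2.3 with $\varepsilon/2$ in place of $\varepsilon$. □

## 6 Conclusion and discussion

For requirements bounded by a constant $r$, we have replaced the ratio $B+\sqrt{nB}$ by $O(n^\varepsilon(nB)^{\theta_r})$ with $\theta_r<1/4$. Under any fixed polynomial bound on the frequency, we have also obtained an exponent strictly below $(r-1)/(3r-2)$. For $r=2$, the whole trade-off between frequency and ratio agrees with the low-degree lower bound.

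For $r\ge3$ the bounds do not meet. As $\varphi\to0$, our exponent is $\frac14-\frac1{8r}+O(r^{-2})$, while the lower bound is $\frac14-\frac1{4r}$. For large $\varphi$, the two bounds differ in the coefficient of $1/\varphi$. It remains open to close these gaps, and to derive the curve $\psi$ from a worst-case hardness assumption.
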